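# A Short Proof of the 1/4 Bound for MAP Inference in Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable set under a determinantal point process (DPP) is NP-hard. Gillenwater, Kulesza, and Taskar relaxed the problem to their softmax extension. They showed that, for a nonnegative objective, the better of two complementary local optima attains a quarter of the optimum over any down-monotone polytope. Their proof uses a surrogate function on measurable sets, and a later proof by Bian et al. uses a separate lattice inequality linking the two local optima. We give a proof that needs neither. It applies one inequality twice, and this inequality comes from differentiating along a single path. The argument also improves the additive term for objectives that take negative values.

## 1 Introduction

Tasks such as summarization and search call for a small selection of items that are good individually and different from one another. Determinantal point processes (DPPs) model this preference by scoring each set with a principal minor of a kernel matrix [1]. Although a DPP is easy to sample, computing its mode (MAP inference) is NP-hard [2].

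Gillenwater, Kulesza, and Taskar [3] attack the problem through a smooth relaxation. They find a local optimum $x$, find a second local optimum $y$ subject to $y\le \mathbf 1-x$, and keep the better one. Their main result [3, Theorem 7] is that this point has at least $1/4$ of the optimal value. Other algorithms now achieve larger ratios [4, 5, 6], but those guarantees concern other points and do not imply this one.

Earlier proofs of the bound are of two kinds. The original follows Chekuri, Vondrák, and Zenklusen [7], whose two-phase method builds on Lee et al. [8]. It represents each coordinate by a subset of $[0,1]$ and argues with a submodular function of these subsets. Bian, Levy, Krause, and Buhmann [4] work directly with vectors, and theirs is the simplest proof we know. Both proofs first derive a lattice inequality at each local optimum. They then need a second argument, involving $x$, $y$, and the global optimum together, to combine the four resulting terms.

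In this paper we prove an inequality about one local optimum whose two instances add up to the theorem. To obtain it, we move two points apart and compare their gradients with the gradient at a point between them. Trapping a point between a lower and an upper path is an idea from the analysis of double greedy [9], also used by Aggarwal and Lu [5]. To our knowledge it has not been applied to the two-phase bound.

## 2 Background

A DPP on $\{1,\dots,N\}$ is specified by a real positive semidefinite matrix $L$. It gives a set $Y$ probability proportional to the principal minor $\det(L_Y)$, where $\det(L_\emptyset)=1$. We write

$$p_0=\min_Y\log\det(L_Y)\le 0 .$$

The theorem of [3] assumes that $\log\det(L_Y)\ge0$ for every $Y$, that is, $p_0=0$. This forces $L$ to be positive definite, which is all that we assume from now on.

### 2.1 Submodularity

Inequalities between vectors are coordinatewise, as are the maximum $\vee$ and minimum $\wedge$. For a smooth function $F$ on $[0,1]^N$, diminishing returns takes the form

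$$a\le b\quad\Longrightarrow\quad\nabla F(a)\ge\nabla F(b). \tag{1}$$

Such functions are called DR-submodular [4]. We use only this definition and no results about them.

## 3 MAP Inference

Let $S\subseteq[0,1]^N$ be a down-monotone polytope, so that $\mathbf 0\le a\le b$ and $b\in S$ imply $a\in S$. The goal is to maximize $\log\det(L_Y)$ over the sets whose characteristic vectors lie in $S$, a condition written $Y\in S$. The softmax extension [3] of this objective is

$$\tilde F(x)=\log\sum_Y\ \prod_{i\in Y}x_i\prod_{i\notin Y}(1-x_i)\,\det(L_Y),\qquad x\in[0,1]^N. \tag{2}$$

The sum is a polynomial in $x$ and a weighted average of positive minors. Hence $\tilde F$ is smooth on a neighborhood of the cube, and $\tilde F\ge p_0$ on the cube. At the characteristic vector of $Y$ it equals $\log\det(L_Y)$, and in particular $\tilde F(\mathbf 0)=0$.

We need one further property, which is known [3, 4]. It is proved along with our other statements in the supplementary material at the end of the paper.

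**Lemma 1.** *The softmax extension satisfies (1).*

### 3.1 Local optima

We call $x\in S$ a *local optimum* in $S$ if

$$\nabla\tilde F(x)^\top(z-x)\le0\qquad\text{for all }z\in S. \tag{3}$$

Since $S$ is convex, every local maximum in the usual sense satisfies (3). Our results therefore hold under either meaning of the term.

### 3.2 Approximation bound

We first bound the value lost by subtracting $x$ from a point above it.

**Lemma 2.** *If $x,z,u\in[0,1]^N$ satisfy $x\le u$ and $z\le u$, then*

$$\tilde F(z)+\tilde F(u)-\tilde F(u-x)\ \le\ 2\tilde F(x)+\nabla\tilde F(x)^\top(z-x). \tag{4}$$

The proof grows a box from the single point $x$ to $[\mathbf 0,u]$ and follows the values at its bottom and top corners. As the box grows, the reflection of $x$ through its center travels from $x$ to $z$ and on to $u-x$.

Now let $z$ be the global optimum, and start from the point $u=(x+y)\vee z$, which also appears in [4]. Subtract $x$ and then $y$, applying Lemma 2 each time. What remains is feasible for the second phase, and the two inequalities telescope to the following result.

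**Theorem 3.** *Let $\mathrm{OPT}=\max_{z\in S}\tilde F(z)$. Let $x$ be a local optimum in $S$, and let $y$ be a local optimum in $S'=\{v\in S: v\le\mathbf 1-x\}$. Then*

$$2\tilde F(x)+2\tilde F(y)\ \ge\ \mathrm{OPT}+p_0. \tag{5}$$

*In particular, if $\log\det(L_Y)\ge0$ for all $Y$, then*

$$\max\big(\tilde F(x),\tilde F(y)\big)\ \ge\ \tfrac14\,\mathrm{OPT}\ \ge\ \tfrac14\max_{Y\in S}\log\det(L_Y). \tag{6}$$

Inequality (6) is Theorem 7 of [3]. As there, it concerns the fractional solution before rounding. When $p_0<0$, inequality (5) guarantees a value of $\frac14(\mathrm{OPT}+p_0)$, which improves on the $\frac14(\mathrm{OPT}+3p_0)$ of [3, Corollary 8].

### 3.3 Tightness

The constant in (6) cannot be raised for local optima in the sense of (3). For $\varepsilon>0$ and $\beta=\sqrt{3\varepsilon+4\varepsilon^2}$, take

$$L=\begin{pmatrix}1+\varepsilon&\varepsilon&\beta\\ \varepsilon&1+\varepsilon&\beta\\ \beta&\beta&1+4\varepsilon\end{pmatrix},\qquad S=\{v\ge\mathbf 0: v_1+v_2+v_3\le1\}.$$

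Every $2\times2$ principal minor is $1+2\varepsilon$, and $\det L=1$. Thus $L$ is positive definite, $p_0=0$, and

$$\tilde F(v)=\log\big(1+\varepsilon\,[\,v_1+v_2+4v_3-3(v_1+v_2)v_3\,]\big).$$

At both $x=(1,0,0)$ and $y=(0,1,0)$ the gradient is a positive multiple of $\mathbf 1$, so both points satisfy (3). Each has value $\log(1+\varepsilon)$, while $\mathrm{OPT}\ge\log(1+4\varepsilon)$. The ratio of these logarithms tends to $1/4$ as $\varepsilon\to0$.

## 4 Comparison

The proofs in [3, 4, 7] share a plan. Concavity along nonnegative directions gives

$$\tilde F(x\vee z)+\tilde F(x\wedge z)\le2\tilde F(x), \tag{7}$$

and likewise for $y$ and $z'=(x\vee z)-x$. One must then show that

$$\tilde F(x\vee z)+\tilde F(x\wedge z)+\tilde F(y\vee z')+\tilde F(y\wedge z')\ \ge\ \tilde F(z). \tag{8}$$

This is the purpose of the surrogate set function in [3, 7]. In [4] it is Claim 1, proved by applying the finite-difference form of diminishing returns to auxiliary points built from nested maxima.

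Our argument rests on the same property (1) but does not pass through (8). It needs no surrogate, no separate concavity lemma, and no finite-difference form of (1). One derivative bound covers the whole path in Lemma 2. The first leg of that path recovers the known inequality (7), and continuing along the second leg replaces the combining argument. The two local optima then meet only in the addition of two inequalities, and nonnegativity is used at the single point $u$.

## 5 Conclusion

We derived the $1/4$ guarantee for the softmax extension from two applications of one inequality, with a better additive term for general positive definite kernels. Determinants matter only in Lemma 1, so the same proof applies to any smooth nonnegative DR-submodular function. The only change is an extra nonnegative term, the value at $\mathbf 0$, on the left of (4).

## Supplementary Material

### A Proof of Lemma 1

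This is a condensed form of the calculation behind Theorem 1 and Lemma 3 of [3].

Put $A=L-I$ and $K=I+\operatorname{diag}(x)A$. Row $i$ of $K$ is $x_i$ times row $i$ of $L$ plus $1-x_i$ times row $i$ of $I$. The matrix that takes its rows in $Y$ from $L$ and its other rows from $I$ has determinant $\det(L_Y)$. By linearity in each row, $\det K$ is therefore the sum in (2). So $K$ is invertible and $\tilde F=\log\det K$.

The matrix $M=AK^{-1}$ is symmetric, because $K^\top MK=A+A\operatorname{diag}(x)A$ is. With $e_i$ the $i$th unit vector, we have $\partial_iK=e_ie_i^\top A$, and hence

$$\partial_i\tilde F=\operatorname{tr}(K^{-1}\partial_iK)=M_{ii},\qquad \partial_jM=-AK^{-1}(\partial_jK)K^{-1}=-Me_je_j^\top M .$$

Thus $\partial_j\partial_i\tilde F=-M_{ij}^2\le0$ on the cube for all $i,j$, which gives (1). ∎

### B Proof of Lemma 2

Move a pair of points $(a,b)$ along two straight legs, and let $r=a+b-x$:

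$$\begin{array}{rccccc}
(a,b):&(x,\,x)&\longrightarrow&(x\wedge z,\ x\vee z)&\longrightarrow&(\mathbf 0,\,u)\\[2pt]
r:&x&\longrightarrow&z&\longrightarrow&u-x .
\end{array}$$

The velocities satisfy $\dot a\le\mathbf 0\le\dot b$. So for any point $m$ with $a\le m\le b$, Lemma 1 gives

$$\frac{d}{dt}\big[\tilde F(a)+\tilde F(b)\big]=\nabla\tilde F(a)^\top\dot a+\nabla\tilde F(b)^\top\dot b\ \le\ \nabla\tilde F(m)^\top\dot r .$$

At all times $a\le x\le b$, and hence also $a\le r\le b$. Integrate with $m=x$ on the first leg and $m=r$ on the second:

$$\tilde F(\mathbf 0)+\tilde F(u)-2\tilde F(x)\ \le\ \nabla\tilde F(x)^\top(z-x)+\tilde F(u-x)-\tilde F(z).$$

Since $\tilde F(\mathbf 0)=0$, this is (4). ∎

### C Proof of Theorem 3

Let $z\in S$ attain $\mathrm{OPT}$, and put $u=(x+y)\vee z$ and $w=u-x-y$. Since $x+y\le\mathbf 1$, we have $u\le\mathbf 1$ and so $w\le\mathbf 1-x$. Also $\mathbf 0\le w\le z$, so $w\in S'$.

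Apply Lemma 2 to the triples $(x,z,u)$ and $(y,w,y+w)$. Both gradient terms are nonpositive by local optimality, so

$$\begin{aligned}
\tilde F(z)+\tilde F(u)-\tilde F(y+w)&\le2\tilde F(x),\\
\tilde F(w)+\tilde F(y+w)-\tilde F(w)&\le2\tilde F(y).
\end{aligned}$$

Adding these and using $\tilde F(u)\ge p_0$ gives (5). When $p_0=0$, the first inequality of (6) follows. The second holds because $\tilde F$ equals $\log\det(L_Y)$ at the characteristic vector of $Y$. ∎
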